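# Spectral Separation of Network Ensembles by Averaging

Claude

*Autonomous unpublished manuscript*

**Summary.** Brandes, Lerner, Nagel, and Nick showed that adjacency spectra separate the members of a planted partition network ensemble according to the models that generated them. We give a short, self-contained proof that retains the square-root error term and the exponentially small failure probability of the original. Random matrix theory is replaced by one observation: a quadratic form with zero diagonal equals its own average over every ball. The inequalities of Jensen and Markov then bound the random error.

## 1.1 Introduction

A collection of networks can be clustered without aligning their vertices by comparing invariants such as eigenvalues [4] or closed-walk counts [12]. The guarantee for the first approach is Theorem 4 of Brandes et al. [4]. It says that, with high probability, spectral distances between graphs from one planted partition model are negligible compared to those between graphs from spectrally different models.

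The difficulty lies in showing that a random adjacency matrix is within $\mathcal O(\sqrt n)$ of its expectation in spectral norm. In [4] this is quoted from [11], and it rests on the enumeration of long closed walks in [7] and on concentration of eigenvalues (compare [2]). The textbook alternative [14] constructs a net on the sphere, bounds its size by packing, controls the discretization error, and takes a union bound over the net. A limit statement without the sharp rate can also be obtained from graph limits [3] or by counting four-cycles as in [6] (see Sect. 1.3.1).

In this paper we bound the norm by a single integral, whose expectation takes one line to estimate. Replacing nets by averages is an idea from the PAC-Bayesian literature (see, e.g., [5, 15, 1]). Closest to our argument is Zhivotovskiy [15, Proposition 2], who treats sample covariance matrices by averaging a bilinear form over a pair of small balls inside larger ones and applying the variational formula for relative entropy. Liu, Power, and Chen [10] average over spheres and use an estimate for Bessel functions. We use nested balls as in [15]. The simplification is that, once the diagonal is removed, the quadratic form itself has the mean value property. One ball then suffices, and no entropy, special function, or approximation step is needed. The norm bound is not new as a statement, and its use through Weyl's inequality follows [4].

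Sect. 1.2 fixes the model and Sect. 1.3 explains the idea. The complete proof is in Sect. 1.4 and quotes no result from the works above.

## 1.2 Ensembles of Planted Partition Graphs

We use the setting of [4].

**Definition 1.** *A* planted partition model *consists of a map $\psi$ from $n$ vertices onto $k$ classes and a symmetric matrix $P\in[0,1]^{k\times k}$. Its* expected adjacency matrix *has entries $\overline M_{uv}=P_{\psi(u)\psi(v)}$. A graph is drawn by joining each pair $u<v$ independently with probability $\overline M_{uv}$. If $q_i$ is the fraction of vertices in class $i$, the* structure matrix *of the model is the $k\times k$ matrix with entries $A_{ij}=\sqrt{q_iq_j}\,P_{ij}$.*

Loops may be allowed or forbidden; the proof covers both conventions.

**Definition 2.** *A* network ensemble *consists of $N$ independent random graphs, each drawn from a prescribed one of $K$ planted partition models.*

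All models have the same number of vertices $n=t\cdot n_1$. They arise from fixed models on $n_1$ vertices by replacing each vertex with $t$ vertices of the same class, which leaves the structure matrices unchanged. We take $K\ge2$, since otherwise there is nothing to separate, and assume the following.

> **(S)** The multisets of nonzero eigenvalues of the $K$ structure matrices are pairwise different.

This is the hypothesis of Corollary 1 in [4], which is used in the proof of Theorem 4 there although it is not repeated in the statement. For models with equally many classes, it just says that the spectra differ. In general, zeros must be disregarded: splitting a class in two adds a zero eigenvalue without changing the random graph.

For a symmetric matrix $X$, let $\lambda(X)$ be the vector of its eigenvalues in nondecreasing order, and let $\|X\|_2=\max_{\|x\|\le1}|x^{\mathrm T}Xx|$ be its spectral norm. For a graph $G$ with adjacency matrix $M$ we write $\lambda(G)=\lambda(M)$.

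## 1.3 Averaging Method

### 1.3.1 Intuition

Let $E$ be the off-diagonal part of $M-\overline M$. Its norm is a maximum, and we would like to bound it by a sum or an integral, because these commute with expectation.

A familiar choice is $\|E\|_2^4\le\operatorname{tr}E^4=\sum E_{ab}E_{bc}E_{cd}E_{da}$ (compare [6]). Only terms with $a=c$ or $b=d$ can have nonzero mean, so $\mathbb P(\|E\|_2\ge\eta n)\le 2/(\eta^4n)$. This is enough for the bare limit statement with $N$ fixed. However, it gives neither the $\mathcal O(\sqrt n)$ distances nor the exponentially small failure probability obtained in [4].

To keep both, we average over test vectors. For a fixed $z$, the value $f(z)=z^{\mathrm T}Ez$ is a sum of independent terms and is very unlikely to be large. On the other hand, $f$ contains no squares $z_u^2$, so its value at the center of a ball equals its average over that ball. A single large value of $f$ therefore forces a large integral of $\cosh f$, and this is unlikely too.

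### 1.3.2 Extension to Weighted Networks

Apart from independence, all we use about an entry $X$ of $E$ is

$$\mathbb E\,e^{sX}\le e^{s^2/2}\qquad\text{for all } s\in\mathbb R. \tag{1.1}$$

This holds for every $X\in[-1,1]$ with mean zero (compare [8]). Indeed, convexity gives $e^{sX}\le\cosh s+X\sinh s$, and $\cosh s\le e^{s^2/2}$ by comparing power series.

If edges carry weights from fixed bounded or normal distributions with means $P_{ij}$, the centered weights satisfy (1.1) after division by a constant. The proofs below thus also cover these weighted networks, with different constants in front of $\sqrt n$.

## 1.4 Separation from the Mean Value Property

We first show that the expected matrices of different models have distant spectra. The factorization in the proof is a standard matrix form of Theorem 1 in [4] (see, e.g., [9]).

**Theorem 1.** *Under* (S) *there is a $\delta>0$, independent of $n$, such that the expected adjacency matrices of any two different models satisfy*

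$$\|\lambda(\overline M)-\lambda(\overline{M'})\|_\infty\ge\delta n .$$

*Proof.* Let the columns of $U$ be the indicator vectors of the classes of a model, scaled to length one. Then $U^{\mathrm T}U=I$ and $\overline M=nUAU^{\mathrm T}$, so the spectrum of $\overline M/n$ is that of $A$ together with $n-k$ zeros. Hence all entries of $\lambda(\overline M)/n$ and $\lambda(\overline{M'})/n$ lie in one fixed finite set, consisting of zero and the eigenvalues of the $K$ structure matrices. By (S) the two vectors differ in some entry, so we may take for $\delta$ the smallest gap in this set. □

Next is Weyl's inequality (see [13]), with its classical proof.

**Theorem 2.** *Symmetric $n\times n$ matrices $X,Y$ satisfy $\|\lambda(X)-\lambda(Y)\|_\infty\le\|X-Y\|_2$.*

*Proof.* Choose orthonormal eigenbases. The eigenvectors $i,\dots,n$ of $X$ and the eigenvectors $1,\dots,i$ of $Y$ span two subspaces whose dimensions add up to $n+1$. For a unit vector $x$ in both,

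$$\lambda_i(X)-\lambda_i(Y)\le x^{\mathrm T}Xx-x^{\mathrm T}Yx\le\|X-Y\|_2 .$$

Now exchange $X$ and $Y$. □

The third step is the averaging argument.

**Theorem 3.** *Let $E$ be a random symmetric $n\times n$ matrix with zero diagonal whose entries above the diagonal are independent and satisfy* (1.1). *Then $\|E\|_2<8\sqrt n$ with probability at least $1-2(2/e)^n$.*

*Proof.* Let $B\subset\mathbb R^n$ be the ball of radius $n^{1/4}/2$ around the origin, and put

$$f(z)=z^{\mathrm T}Ez=2\sum_{u<v}E_{uv}z_uz_v ,\qquad Z=\frac1{\operatorname{vol}B}\int_{2B}\cosh f(z)\,dz .$$

For each fixed $z\in2B$, independence and (1.1) give

$$\mathbb E\,e^{\pm f(z)}\le\prod_{u<v}e^{2z_u^2z_v^2}\le e^{\|z\|^4}\le e^n .$$

Since $\operatorname{vol}2B=2^n\operatorname{vol}B$, it follows that $\mathbb EZ\le(2e)^n$.

Now fix any outcome of $E$ and any $x\in B$. The ball $B$ is invariant under changing the sign of one coordinate, so $y_u$ and $y_uy_v$, for $u\ne v$, average to zero over $y\in B$. Thus $(x_u+y_u)(x_v+y_v)$ averages to $x_ux_v$, and $f(x)$ is the average of $f$ over $x+B$. Jensen's inequality and the inclusion $x+B\subseteq2B$ yield

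$$\cosh f(x)\le\frac1{\operatorname{vol}B}\int_{x+B}\cosh f(z)\,dz\le Z .$$

The maximum of $|f|$ on $B$ is $\sqrt n\,\|E\|_2/4$. Hence $\|E\|_2\ge8\sqrt n$ forces $Z\ge\cosh 2n\ge e^{2n}/2$. By Markov's inequality this has probability at most $2(2e)^ne^{-2n}=2(2/e)^n$. □

We arrive at Theorem 4 of [4], with explicit constants.

**Theorem 4.** *Consider a network ensemble satisfying* (S), *with $\delta$ as in Theorem 1. Let $\varepsilon>0$ and $n>\bigl(18(1+1/\varepsilon)/\delta\bigr)^2$. With probability at least $1-2N(2/e)^n=1-o(1)$, the inequality*

$$\|\lambda(G)-\lambda(G')\|_\infty<\varepsilon\cdot\|\lambda(H)-\lambda(H')\|_\infty$$

*holds simultaneously for all members $G,G'$ drawn from the same model and all members $H,H'$ drawn from different models.*

*Proof.* For each member write $M-\overline M=E+D$, where $D$ is the diagonal part. Theorem 3 applies to $E$, and $\|D\|_2\le1$. By Theorem 2, with the stated probability all $N$ members satisfy

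$$\|\lambda(M)-\lambda(\overline M)\|_\infty\le8\sqrt n+1\le9\sqrt n .$$

On this event, the triangle inequality and Theorem 1 give

$$\|\lambda(G)-\lambda(G')\|_\infty\le18\sqrt n ,\qquad\|\lambda(H)-\lambda(H')\|_\infty\ge\delta n-18\sqrt n .$$

The condition on $n$ says exactly that $18\sqrt n<\varepsilon(\delta n-18\sqrt n)$. □

No lower bound on the edge variances is needed, and the ensemble may grow with $n$ as long as $N=o((e/2)^n)$.

The restriction to multiples of $n_1$ can be dropped as well. Suppose the structure matrix $A_n$ of each model merely converges to a limit $A$, and that these limits satisfy (S). Applying Theorem 2 to $A_n$ and $A$, both padded with zeros to size $n\times n$, shows that Theorem 1 holds with $\delta-o(1)$ in place of $\delta$. The rest of the proof is unchanged.

## 1.5 Conclusion

We proved the separation theorem for network ensembles from the spectral theorem and the inequalities of Jensen and Markov. The step that previously required random matrix theory reduces to the mean value property and the inclusion $x+B\subseteq2B$ (Sect. 1.4). The bounds in [7, 11] have a smaller, variance-dependent constant in front of $\sqrt n$. This matters for sparse graphs, but it plays no role in the separation theorem, where the edge probabilities are fixed.

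## References

1. I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.
2. N. Alon, M. Krivelevich, and V. H. Vu. On the concentration of eigenvalues of random symmetric matrices. *Israel Journal of Mathematics*, 131(1):259–267, 2002.
3. C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Annals of Mathematics*, 176(1):151–219, 2012.
4. U. Brandes, J. Lerner, U. Nagel, and B. Nick. Structural trends in network ensembles. In *Complex Networks*, Studies in Computational Intelligence 207. Springer, 2009.
5. O. Catoni. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229, 2016.
6. F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9(4):345–362, 1989.
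7. Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1(3):233–241, 1981.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
9. J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.
10. Z. Liu, S. Power, and Y. Chen. A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347, 2025.
11. F. McSherry. Spectral partitioning of random graphs. In *Proc. 42nd IEEE Symp. on Foundations of Computer Science (FOCS'01)*, pages 529–537, 2001.
12. S. S. Mukherjee, P. Sarkar, and L. Lin. On clustering network-valued data. In *Advances in Neural Information Processing Systems*, pages 7071–7081, 2017.
13. G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
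14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29:1–28, 2024. Numbering as in arXiv:2108.08198.
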